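# THE S-PROCEDURE THRESHOLD AND THE LENGTH OF ARCS IN SETS DEFINED BY QUADRATIC CONSTRAINTS

Claude

*Autonomous unpublished manuscript*

**Abstract.** A subset of the unit ball of $\mathbf R^n$ or $\mathbf C^n$ is defined by $m$ quadratic inequalities, with Hermitian quadratic parts in the complex case. We ask how long an arc may be needed to join two points of one connected component. For two complex constraints, the points can always be joined inside a complex affine subspace of dimension at most three, and hence by an arc of bounded length. For $m\ge3$ in the complex case, $m\ge2$ in the real case, and $n\ge Cm^2$, we construct regular constraints for which length at least $(cn/m^2)^m$ is needed; here $c,C>0$ are absolute constants. Together with the known bound for one real inequality, this shows that the length is bounded independently of $n$ for exactly those $m$ for which the S-procedure is lossless. The real example with $m=2$ solves a construction problem of Coste and Moussa.

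Bibliography: 7 titles.

## Introduction

Let $K$ be $\mathbf R$ or $\mathbf C$, and put $\kappa=\dim_{\mathbf R}K$. As in [1], a *quadratic functional* on $K^n$ is a function $A(x)+\operatorname{Re}b(x)+b_0$. Here $A$ is a quadratic form (a Hermitian form if $K=\mathbf C$), $b$ is linear, and $b_0$ is real. Given such functionals, consider

$$M=\{x\in K^n:\ |x|\le1,\ G_1(x)\ge0,\dots,G_m(x)\ge0\}.\tag{0.1}$$

The constraints are *regular* if all the $G_j$ are positive at some point. When some constraints are equalities, regularity means that their signs at such a point can be prescribed arbitrarily.

The S-procedure for regular inequalities is lossless when $m\le\kappa$, and in general it is lossy when $m>\kappa$. The case $m=\kappa=2$ is the theorem of Fradkov and Jakubovič [1]. Their proof rests on a geometric fact: two vectors in a common level set of two Hermitian forms can be joined in that level set without leaving their own span. We investigate how far this ability to join points by short arcs, in subspaces of small dimension, extends.

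For two points of one component of $M$, take the infimum of the lengths of arcs in $M$ joining them. Let $\Delta_K(m,n)$ be the supremum of this quantity over all such pairs and all sets (0.1).

The topology of these sets has been studied extensively. Connectedness of level sets is treated in [2], Betti numbers in [3] and [4], and the number of components of an intersection of three real quadrics in [5]. On the metric side, D'Acunto and Kurdyka [6] obtained bounds for general algebraic sets that are exponential in $n$. Coste and Moussa [7] proved the following.

**(CM)** *For fixed $k$, the geodesic diameters of the components of a subset of the unit ball of $\mathbf R^n$ defined by $k$ quadratic equations and nonstrict inequalities are bounded by a polynomial in $n$.*

In [7, §4] they record that $\Delta_{\mathbf R}(1,n)\le2\pi$, and they ask for the optimal exponent for two inequalities. They also leave open the construction of two inequalities for which even the sum of the geodesic diameters of all components tends to infinity with $n$. We know of no earlier solution of this problem.

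In §1 we prove that $\Delta_{\mathbf C}(2,n)$ is bounded (Theorem 1.1). In §2 we prove the main result (Theorem 2.1):

$$\Delta_K(m,n)\ge(cn/m^2)^m\qquad\text{for } m>\kappa,\ n\ge Cm^2.\tag{0.2}$$

Thus $\sup_n\Delta_K(m,n)<\infty$ if and only if $m\le\kappa$. One further constraint produces growth of order at least $n^2$ in the real case and $n^3$ in the complex case, within a single component. In §3 we pass to level sets of forms. We do not prove an upper bound matching (0.2): the optimal exponent is shown to be at least $m$, but it is not determined.

All sets whose components we consider are semialgebraic, so their components are arcwise connected. Scalar products and sesquilinear forms are linear in the first argument.

## §1. Short arcs for two constraints in a complex space

The two-dimensional reduction of [1] is replaced here by a four-dimensional one. We write $P(X)$ for the projective space of $X$, and use the same letter for a nonzero vector and its class.

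**LEMMA 1.1.** *Let $V\subset P(X)$ be the common zero set of three Hermitian forms $F_1,F_2,F_3$ on a finite-dimensional complex space $X$. Any two points of one component of $V$ lie in one component of $V\cap P(E)$ for some subspace $E$ with $\dim E\le4$.*

PROOF. Let $x,y\in V$ lie in different components of $V_E=V\cap P(E)$ for every subspace $E$ of dimension at most four that contains $E_0=\operatorname{span}(x,y)$. We show that they lie in different components of $V$. We may assume $\dim X>4$.

Put $Q_\tau=\sum\tau_jF_j$ and $\theta(\tau)=Q_\tau(y,x)$. Then

$$Q_\tau(x+\zeta y)=2\operatorname{Re}(\zeta\theta(\tau)).$$

If the real-linear map $\theta:\mathbf R^3\to\mathbf C$ were not onto, this expression would vanish for some $\zeta\ne0$ and all $\tau$. The segment from $x$ to $\zeta y$ would then lie in $V_{E_0}$, contrary to assumption. We can therefore use coordinates $\tau=(\theta,h)\in\mathbf C\times\mathbf R$, and $V_{E_0}=\{x,y\}$. On $E_0$ the form $Q_\tau$ has signature $(1,1)$ for $\theta\ne0$ and vanishes for $\theta=0$.

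For $E\supset E_0$, let $\nu_E(\tau)\ge1$ be the number of nonpositive eigenvalues of $Q_\tau|_E$. Set

$$\Omega_E=\{\tau\in S^2:\ \nu_E(\tau)=1\}.$$

This open set decreases as $E$ increases, and it omits the poles $(0,\pm1)$. We parametrize each meridian by the directions of the vectors $(\theta,h)$, with $|\theta|=1$ fixed and $h\in\mathbf R$.

*Step 1. If $\dim E\le4$, then $\Omega_E$ contains a Jordan curve separating the poles.*

We use a compact-support version of the Agrachev–Lerario spectral sequence [4], with rational coefficients. Let

$$B_E=\{(\tau,z)\in\mathbf R^3\times P(E):\ Q_\tau(z)\le0\}.$$

The complement of $\mathbf R^3\times V_E$ in $B_E$ is a bundle of closed half-spaces over $P(E)\setminus V_E$. Its compactly supported cohomology vanishes, so

$$H_c^3(B_E)\cong H_c^3(\mathbf R^3\times V_E)\cong H^0(V_E).$$

The projection $B_E\to\mathbf R^3$ is proper. Shrinking the positive spectral component retracts its fibre onto $\mathbf CP^{\nu_E(\tau)-1}$. Hence the direct image in degree zero is constant, those in odd degrees vanish, and that in degree two is the constant sheaf on the closed cone $C_E=\{\nu_E\ge2\}$, generated by the hyperplane class. The Leray spectral sequence gives the exact sequence

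$$H_c^3(\mathbf R^3)\to H_c^3(B_E)\to H_c^1(C_E)\to0.$$

The image of the first map corresponds to the constant functions on $V_E$. Since $C_E$ is a cone, we obtain

$$\widetilde H^0(V_E)\cong H_c^1(C_E)\cong\widetilde H^0(S^2\setminus\Omega_E).$$

These isomorphisms commute with restriction to $E_0$. For $E_0$ the two outer sets are $\{x,y\}$ and the pair of poles. Some locally constant function on $V_E$ distinguishes $x$ from $y$, so the poles lie in different components of the compact set $S^2\setminus\Omega_E$. Two such components are separated by a Jordan curve in $\Omega_E$.

*Step 2. If $\dim E=3$, exactly one component $A_E$ of $\Omega_E$ contains such a curve. It meets each meridian in a nonempty open interval $I_E(\theta)$.*

Fix a basis of $E$ and put $D(\tau)=-\det(Q_\tau|_E)$. This is a cubic form vanishing at the poles, and $\Omega_E=\{D>0\}\cap S^2$. As a polynomial in $h$ it has degree at most two, and the coefficient of $h^2$ is odd in $\theta$. By Step 1, $\Omega_E$ meets every meridian. The intersection is either an interval or two disjoint rays, and in the latter case the coefficient of $h^2$ is positive.

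Let $\gamma\subset\Omega_E$ separate the poles. Then $-\gamma\subset\{D<0\}$ also separates them. So no component of $\Omega_E$ accumulates at both poles, and none contains both rays of a meridian. If two components contained separating curves, every meridian would carry two rays. The coefficient of $h^2$ would then be positive for all $\theta$, which is impossible for an odd function.

*Step 3. There is a continuous function $h(\theta)$, $|\theta|=1$, such that $Q^\theta=Q_{(\theta,h(\theta))}$ is nondegenerate on $X$ and has exactly one negative eigenvalue.*

The three-dimensional subspaces $E\supset E_0$ form the compact space $P(X/E_0)$. For two of them, $E$ and $E'$, the curve given by Step 1 for $E+E'$ lies in $A_E\cap A_{E'}$. Consequently,

$$I_E(\theta)\cap I_{E'}(\theta)\ne\varnothing.\tag{1.1}$$

The condition $\tau\in A_E$ is open in $(E,\tau)$. Indeed, a neighbourhood of $\tau$ and a separating curve lie in one compact connected subset of $\Omega_E$, and this subset remains in $\Omega_{E'}$ for $E'$ near $E$.

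For fixed $\theta$, the left endpoint of $I_E(\theta)$ is therefore upper semicontinuous in $E$, and the right endpoint is lower semicontinuous (infinite values are allowed). The largest left endpoint and the smallest right endpoint are attained. By (1.1), the intersection $I(\theta)=\bigcap_EI_E(\theta)$ is a nonempty interval.

By compactness, the set $\{(\theta,h):h\in I(\theta)\}$ is open. A partition of unity gives a continuous choice $h(\theta)\in I(\theta)$. Every nonzero vector that is $Q^\theta$-orthogonal to $E_0$ spans, together with $E_0$, one of the subspaces $E$. Thus $Q^\theta$ is positive on every such vector, which proves the claim.

*Step 4. Separation of $x$ and $y$.*

The vector $e_\theta=x-\bar\theta y$ satisfies $Q^\theta(e_\theta)=-2$, so $Q^\theta$ is positive definite on its $Q^\theta$-orthogonal complement. Hence $Q^\theta(z,e_\theta)\ne0$ for all $z\in V$. The winding number of $\theta\mapsto Q^\theta(z,e_\theta)$ is thus a locally constant function on $V$. Finally,

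$$Q^\theta(x,e_\theta)=-1,\qquad Q^\theta(y,e_\theta)=\theta.$$

The winding numbers are $0$ and $1$, so $x$ and $y$ lie in different components. ∎

**THEOREM 1.1.** *Let $K=\mathbf C$ and $m=2$ in (0.1), where either inequality may be replaced by an equality. Any two points of one component of $M$ can be joined in $M\cap L$ for some complex affine subspace $L$ of dimension at most three. The length of the arc can be bounded by an absolute constant. No regularity is required.*

PROOF. For $G=A+\operatorname{Re}b+b_0$ put, as in [1],

$$G'(x,\xi)=A(x)+\operatorname{Re}(b(x)\bar\xi)+b_0|\xi|^2.\tag{1.2}$$

Let $V$ be the projective zero set of the three Hermitian forms

$$|\xi|^2-|x|^2-|s_0|^2,\qquad G_j'(x,\xi)-|s_j|^2\quad(j=1,2).$$

The variable $s_j$ is omitted if the $j$th constraint is an equality. On $V$ we have $\xi\ne0$. The map $x/\xi$ sends the compact set $V$ onto $M$, and its fibres are products of circles and points. Therefore the preimage of a component of $M$ is connected.

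Apply Lemma 1.1 to lifts of the two points. The image of $E\cap\{\xi=1\}$ is the required $L$. The set $M\cap L$ is defined by two quadratic constraints in a ball of radius at most one and real dimension at most six. Statement (CM), in this fixed dimension, bounds the length. ∎

## §2. Long arcs for a larger number of constraints

**THEOREM 2.1.** *There are absolute constants $c,C>0$ with the following property. Let $m\ge\kappa+1$ and $n\ge Cm^2$. Then there exist regular constraints (0.1) on $K^n$ and two points of one component of $M$ such that every arc in $M$ joining them*

1. *has length at least $(cn/m^2)^m$;*
2. *lies in no affine subspace of dimension less than $cn/m^2$.*

*The same is true if any prescribed subset of the $m$ constraints is to consist of equalities.*

The construction has two parts. A chain of $m-1$ Chebyshev polynomials of degree $N$ forces a scalar $\eta$ to traverse an interval about $N^{m-1}/2$ times. During each traversal, a vector $v$ is forced to travel a distance of order $N$. Chebyshev polynomials are a familiar source of long algebraic curves (cf. [6]), but writing out their recurrences uses about $mN$ quadratic equations. The task is to impose both parts with only $m$ inequalities.

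The first lemma is an iterated form of the standard penalty argument of Finsler and Debreu.

**LEMMA 2.1.** *Let $\Pi_1,\dots,\Pi_r,f$ be continuous on a compact set $\Lambda$. Put $Z_0=\Lambda$ and $Z_i=\{x\in Z_{i-1}:\Pi_i(x)=0\}$, and suppose that $\Pi_i\ge0$ on $Z_{i-1}$. If $U$ is open in $\Lambda$ and contains $Z_r\cap\{f\le0\}$, then there are $\lambda_i>0$ such that $f+\sum\lambda_i\Pi_i>0$ on $\Lambda\setminus U$.*

PROOF. Suppose a continuous function $g$ is positive on $Z_i\setminus U$. Then $\Pi_i$ is positive on the compact set $(Z_{i-1}\setminus U)\cap\{g\le0\}$. Hence $g+\lambda_i\Pi_i>0$ on $Z_{i-1}\setminus U$ for large $\lambda_i$. Start with $g=f$, $i=r$, and descend. ∎

The next two lemmas describe the motion of $v$. Put $\beta=2^{-12}$. For $\eta>0$ and $v\in K^N$, set

$$\psi(\eta,v)=\sum_{j=1}^N\bigl(8^j|v_j|^2-2^{j+1}\eta^2\operatorname{Re}v_j\bigr)+\eta^3/8.\tag{2.1}$$

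**LEMMA 2.2.** *(a) There is a continuous map $v(\eta)$ on $[4,2^{N+1}]$ with $|v(\eta)|\le1/2$ and $\psi(\eta,v(\eta))<0$.*

*(b) If $|v|\le1$ and $\psi(\eta,v)\le0$, then $|v_j|>\beta$ for some $j$ with $|j-\log_2\eta|<7$.*

PROOF. (a) Let $e_j$ be the standard basis. If $\rho=\eta/2^j\in[1,4]$, then

$$\psi(\eta,e_j/2)=8^j\bigl(\tfrac14-\rho^2(1-\rho/8)\bigr)<0.$$

Put $v(2^{j+1})=e_j/2$ and interpolate linearly. On $[2^{j+1},2^{j+2}]$ both $e_j/2$ and $e_{j+1}/2$ give negative values, and $\psi$ is convex in $v$.

(b) With $r_j=2^j/\eta$ the hypothesis reads

$$\sum_j\bigl(r_j^3|v_j|^2-2r_j\operatorname{Re}v_j\bigr)\le-1/8.$$

Each term is at least $-2r_j|v_j|$, and also at least $-1/r_j$. The terms with $r_j\le2^{-7}$ therefore sum to at least $-1/32$, and so do those with $r_j\ge2^6$. Over the remaining indices we have $2\sum r_j|v_j|\ge1/16$ and $\sum r_j<2^7$. For one of them $|v_j|>2^{-12}$. ∎

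**LEMMA 2.3.** *Suppose that each of $J$ different coordinates exceeds $\beta$ in modulus somewhere on an arc in the unit ball of $K^N$. Then the arc has length at least $\beta^3J/8-\beta/2$, and its linear span has dimension at least $\beta^2J$.*

PROOF. An arc of finite length $\ell$ can be cut into at most $2\ell/\beta+1$ pieces of length at most $\beta/2$. Each of the $J$ coordinates exceeds $\beta/2$ in modulus at the initial point of some piece. A point of the unit ball has at most $4/\beta^2$ such coordinates. Hence $J\le(4/\beta^2)(2\ell/\beta+1)$, which is the first assertion.

The orthogonal projector onto the span has $J$ diagonal entries exceeding $\beta^2$. Taking its trace gives the second assertion. ∎

PROOF OF THEOREM 2.1. Put

$$d=m-1\ge\kappa,\qquad N=\lfloor n/(8m^2)\rfloor,\qquad q=d(3N+1),\qquad\mu=\frac1{2\sqrt q}.$$

By the choice of $C$ we may assume that $N$ exceeds any fixed absolute constant. Let $T_j$ denote the Chebyshev polynomials.

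*Step 1. The variables.* We use a scalar $t\in K$ and a vector

$$u=(u_0,y,y',v)\in K\times K^q\times K^q\times K^N=K^p.$$

The coordinates of $K^q$ are indexed by pairs $(a,j)$ with $1\le a\le d$ and $0\le j\le3N$. We also use vectors $w_0\in K^p$ and $w_a\in K^p$ for $\kappa<a\le d$. The symbols $w[y]$ and $w[y']$ denote the blocks of $w$ in the positions of $y$ and $y'$.

Since $p\le8mN-6N$, the number of variables is at most $1+pm\le n-m$. The remaining coordinates of $K^n$ will not occur in the inequalities. They do not affect the argument, since we only estimate the projection of an arc onto $v$.

Put $t_1=\operatorname{Re}t$, and put $t_2=\operatorname{Im}t$ if $K=\mathbf C$. For $\kappa<a\le d$ define the real affine functions

$$t_a=\mu^{-1}\operatorname{Re}y_{a-1,N},\qquad\zeta_a=\tfrac12\bigl(1+\mu^{-1}\operatorname{Re}y_{a-1,2N}\bigr).$$

Define $K$-linear functions of the variables, with values in $K^q$, by

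$$z^1=\frac{w_0[y]+y'}2,\qquad z^2=\frac{w_0[y]-y'}{2i}\ \ (K=\mathbf C),\qquad z^a=w_a[y]\ \ (a>\kappa).$$

*Step 2. The Chebyshev chain.* Consider the quadratic functionals

$$\begin{aligned}R={}&\sum_{a=1}^d\Bigl(|y_{a,0}-\mu|^2+|y_{a,1}-z^a_{a,0}|^2+\sum_{j=1}^{3N-1}|y_{a,j+1}-2z^a_{a,j}+y_{a,j-1}|^2\Bigr)\\&+\sum_{a=2}^d|y_{a,1}-y_{a-1,N}|^2,\\[2pt]W={}&|y'|^2-2\operatorname{Re}\langle w_0[y'],y\rangle+|w_0[y]|^2,\end{aligned}$$

and the auxiliary quartic functions

$$P_0=|w_0-tu|^2,\qquad P_a=|w_a-t_au|^2+t_a^2-\zeta_a\quad(\kappa<a\le d).$$

We claim that each member of the list

$$P_0+R,\quad W,\quad P_{\kappa+1},\ \dots,\ P_d\tag{2.2}$$

is nonnegative wherever the preceding members vanish. We also claim that their common zero set $Z$ is given by

$$t_a=T_N(t_{a-1})\ (a\ge2),\quad y_{a,j}=\mu T_j(t_a),\quad y'=\bar ty,\quad w_0=tu,\quad w_a=t_au\ (a>\kappa).\tag{2.3}$$

The first member is nonnegative everywhere. On its zero set $w_0=tu$, so $W=|y'-\bar ty|^2$. If $W$ also vanishes, then $z^a=t_ay$ for $a\le\kappa$. The equation $R=0$ then gives $y_{a,j}=\mu T_j(t_a)$ for these $a$.

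Now let $a>\kappa$, and suppose the last formula is known for $a-1$. The identity $2T_N^2=1+T_{2N}$ gives $\zeta_a=t_a^2$, so $P_a=|w_a-t_au|^2$. If this vanishes, then $z^a=t_ay$, and $R=0$ gives the formula for $a$.

Finally, the last sum in $R$ gives $t_a=T_N(t_{a-1})$. Conversely, (2.3) makes all the functions (2.2) vanish. This proves both claims.

For $\sigma\in[-1,1]$ put

$$\eta(\sigma)=4+(2^N-2)\bigl(1+T_{N^d}(\sigma)\bigr)\in[4,2^{N+1}].$$

On $Z$ we have $T_{N^d}(t_1)=T_N(t_d)$. Thus $\eta(t_1)^2$ and $\eta(t_1)^3$ are polynomials of degree at most $3N$ in $t_d$. By (2.3) they agree on $Z\cap\{|t_1|\le1\}$ with linear forms $L_2,L_3$ in the coordinates $y_{d,j}$, with real coefficients. Hence

$$f=\sum_{j=1}^N\bigl(8^j|v_j|^2-2^{j+1}\operatorname{Re}(v_j\overline{L_2})\bigr)+\tfrac18\operatorname{Re}L_3$$

is a quadratic functional that equals $\psi(\eta(t_1),v)$ on this set.

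*Step 3. The choice of weights.* Let $\Lambda$ be the compact set on which $|u|\le1$, $|t_1|\le1$, and all the quantities $|t_a|$, $|w_0|$, $|w_a|$ are at most $2$. Let $U\subset\Lambda$ be the relatively open subset on which

- all these last quantities are less than $2$, and
- $|v_j|>\beta$ for some $j$ with $|j-\log_2\eta(t_1)|<7$.

On $Z\cap\Lambda$ we have $|t_a|\le1$, $|w_0|\le\sqrt2$ and $|w_a|\le1$. By Lemma 2.2(b), $U$ contains $Z\cap\Lambda\cap\{f\le0\}$. Lemma 2.1 supplies positive weights such that

$$\Phi=f+\lambda(P_0+R)+\lambda'W+\sum_{a>\kappa}\lambda_aP_a>0\quad\text{on }\Lambda\setminus U.\tag{2.4}$$

Put $\lambda_a=\lambda$ for $1\le a\le\kappa$.

*Step 4. The constraints.* Define quadratic functionals

$$H_1=\operatorname{Re}\langle w_0,u\rangle-t_1,\qquad H_2=\operatorname{Im}\langle w_0,u\rangle-t_2\ \ (K=\mathbf C),$$

$$H_a=\operatorname{Re}\langle w_a,u\rangle-t_a\quad(a>\kappa),$$

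$$F=f+\lambda(|w_0|^2-|t|^2+R)+\lambda'W+\sum_{a>\kappa}\lambda_a(|w_a|^2-\zeta_a).$$

Expanding the squares in $P_0$ and $P_a$ gives the identity on which the construction rests:

$$\Phi=F-2\sum_{a=1}^d\lambda_at_aH_a+(|u|^2-1)\sum_{a=1}^d\lambda_at_a^2.\tag{2.5}$$

Choose a simplex in $\mathbf R^d$ containing $[-2,2]^d$, with vertices $s^1,\dots,s^m$. Set

$$G_i=2\sum_{a=1}^d\lambda_as_a^iH_a-F,\qquad i=1,\dots,m.\tag{2.6}$$

At a point of $\Lambda$, the vector $(t_1,\dots,t_d)$ is a convex combination of the $s^i$. If all $G_i\ge0$ at this point, then $2\sum\lambda_at_aH_a-F\ge0$, and (2.5) gives $\Phi\le0$. By (2.4),

$$\Lambda\cap\{G_1\ge0,\dots,G_m\ge0\}\subset U.\tag{2.7}$$

*Step 5. A feasible arc.* For $\sigma\in[0,1]$ take the point (2.3) with $t_1=\sigma$ and $v=v(\eta(\sigma))$ from Lemma 2.2(a). Here $|y|^2\le1/4$, $|y'|^2\le1/2$ and $|v|^2\le1/4$, so we can choose $u_0\ge0$ with $|u|=1$. Along the resulting arc $H_a=0$ and $F=f<0$. Hence all the $G_i$ are strictly positive on it.

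Multiply $u$ along this arc by $1-\varepsilon$, leaving $t$ and the vectors $w_0,w_a$ unchanged. For small $\varepsilon>0$ we obtain an arc $x(\sigma)$ in $\Lambda$ on which all $G_i>0$ and $t_1=\sigma$. For small $\delta>0$ it lies in the ellipsoid

$$|u|^2+\delta^2\Bigl(|t|^2+|w_0|^2+\sum_{a>\kappa}|w_a|^2\Bigr)\le1.\tag{2.8}$$

Take $(u,\delta t,\delta w_0,\delta w_a)$ as the Euclidean coordinates. Then (2.8) is the unit ball, and (2.6) are regular constraints defining a set $M$ of the form (0.1). The points $x(0)$ and $x(1)$ lie in one component of $M$. The coordinates $v$ have not been rescaled.

*Step 6. Every joining arc is long.* Follow an arbitrary arc in $M$ from $x(0)$ to $x(1)$, and stop when $|t_1|$ first equals $1$. This initial part lies in $U$. Indeed, it starts in the closed set $\Lambda$. At any point of $\Lambda\cap M$ with $|t_1|<1$, (2.7) shows that all the inequalities defining $\Lambda$ are strict, except possibly $|u|\le1$. That one holds throughout $M$. So the arc cannot leave $\Lambda$ before it is stopped, and (2.7) applies.

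Along this part $t_1$ passes from $0$ to $1$ or to $-1$. Each of the intervals $[0,1]$ and $[-1,0]$ contains $\lfloor N^d/2\rfloor+1$ points at which $T_{N^d}$ alternately equals $1$ and $-1$. We therefore obtain $\lfloor N^d/2\rfloor$ nonoverlapping subarcs, on each of which $\log_2\eta(t_1)$ takes every value in $[2,N+1]$.

On one such subarc consider the values $2,16,30,\dots$. The definition of $U$ gives at least $N/14$ different coordinates of $v$, each exceeding $\beta$ in modulus somewhere on the subarc. By Lemma 2.3 the total length is at least

$$\Bigl\lfloor\frac{N^d}2\Bigr\rfloor\Bigl(\frac{\beta^3N}{112}-\frac\beta2\Bigr)\ge c_1N^m,$$

and the affine span of the arc has dimension at least $\beta^2N/14-1\ge c_1N$. Here $c_1\in(0,1)$ is absolute and $N$ is sufficiently large. Since $N\ge n/(16m^2)$, both assertions follow with $c=c_1/16$.

*Step 7. Equalities.* Replace any chosen inequality $G_i\ge0$ by $G_i-|r_i|^2=0$, with a new variable $r_i\in K$. Step 1 left room for $m$ such variables. Include $|r_i|^2$ in the parenthesis in (2.8), decreasing $\delta$ if necessary.

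The feasible arc lifts by $r_i=\sqrt{G_i}$. Every feasible point still satisfies $|u|\le1$ and all $G_i\ge0$, so Step 6 is unchanged. Varying the $r_i$ over $x(0)$ gives the new functionals any prescribed signs, which proves regularity. ∎

REMARK. Repeated use of small subspaces does not overcome the obstruction. Suppose the two points of Theorem 2.1 are joined in $M$ by a chain of arcs, each lying in an affine subspace of dimension at most $r$. By (CM), each link can be replaced by one whose length is bounded in terms of $m$ and $r$. The chain therefore has at least $c(m,r)\,n^m$ links, with $c(m,r)>0$. In Theorem 1.1 a single link with $r=3$ suffices.

## §3. Level sets of forms on the unit sphere

We now return to homogeneous forms $F_1,\dots,F_k$ on $K^n$, Hermitian if $K=\mathbf C$, and consider

$$S=\{x:\ |x|=1,\ F_1(x)=\alpha_1,\dots,F_k(x)=\alpha_k\}.\tag{3.1}$$

For $K=\mathbf C$ and $k=1$ this is one of the level sets used in the proof of Lemma 1.1 of [1].

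**THEOREM 3.1.** *(a) Let $K=\mathbf C$ and $k\le3$. Any two points of one component of $S$ can be joined in $S$ inside a linear subspace of dimension at most four, by an arc whose length is bounded by an absolute constant.*

*(b) There are absolute constants $c',C'>0$ such that the following holds for $k\ge\kappa+2$ and $n\ge C'k^2$. Some set (3.1) has two points in one component for which every joining arc in $S$ has length at least $(c'n/k^2)^{k-1}$.*

PROOF. (a) Apply Lemma 1.1 to the forms $F_j-\alpha_j|x|^2$, adding zero forms if $k<3$. The projection of the sphere onto complex projective space has connected fibres, so the connection lifts to $S$. Then apply (CM) in real dimension at most eight.

(b) Take the set $M\subset K^{n-2}$ of Theorem 2.1 with $m=k-1$ equalities. In the variables $(x,\xi,s)\in K^n$ and the notation (1.2), let $S$ be the zero set on the unit sphere of the $k$ forms

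$$G_1'(x,\xi),\ \dots,\ G_m'(x,\xi),\qquad|\xi|^2-|x|^2-|s|^2.$$

The map $x\mapsto2^{-1/2}\bigl(x,1,\sqrt{1-|x|^2}\bigr)$ sends $M$ continuously into $S$. So the images of the two distinguished points lie in one component of $S$.

On $S$ we have $|\xi|^2=1/2$ and $|x|\le|\xi|$. Hence the map $(x,\xi,s)\mapsto x/\xi$ sends $S$ into $M$ and at most doubles the length of an arc. The estimate now follows from Theorem 2.1 after adjusting the constants. ∎
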